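# Wasserstein-Robust 0-1 Loss Minimization to Statistical Precision in Polynomial Time, for Smooth Strongly Log-Concave Features

Claude

*Autonomous unpublished manuscript*

Wasserstein distributionally robust classification with 0-1 loss contains empirical risk minimization over halfspaces, which is NP-hard. We show that, on random data, it can be solved to statistical precision in polynomial time. We consider $n$ samples and halfspaces through the origin with $d$ free parameters, where $n^a\le d\le n^{1-a}$. The features are smooth and strongly log-concave, and the label probability is Lipschitz and crosses $1/2$ linearly at a hyperplane through the origin. For every order $p\in[1,\infty]$ and every radius $O((d/n)^{\frac{p+1}{3p}})$, including zero, local search with slowly decreasing Gaussian smoothing comes within $o_p((d/n)^{2/3})$ of the global minimum. The Bayes classifier itself misses the minimum by order $(d/n)^{2/3}$. To first order, the output has the same excess risk as an exact solution. The proof matches the progress of the algorithm with a spin-glass lower bound. The two agree because Wasserstein duality smooths the loss with a log-concave kernel.

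*Key words:* zero-one loss; distributionally robust optimization; maximum score estimator; average-case complexity; spin glasses

## 1. Introduction

Given the empirical distribution $\mathbb P_n$ of $n$ labeled points in $\mathbb R^{d+1}\times\{\pm1\}$, Wasserstein distributionally robust linear classification solves

$$\min_{|w|=1}L(w),\qquad L(w):=\sup_{\mathbb Q:\ \mathcal W_p(\mathbb Q,\mathbb P_n)\le\rho}\mathbb Q(Y\,w\cdot X\le0).\tag{P}$$

Features are transported at Euclidean cost, and labels stay fixed. At $\rho=0$, the solution is Manski's maximum score estimator [21].

Yang and Gao [27] showed that, for a fixed classifier, $L$ is approximately the training error plus $(p+1)^{\frac1{p+1}}(g\rho)^{\frac p{p+1}}$, where $g$ is the density at the decision boundary. From this they derived the radius rule $\rho\asymp n^{-\frac{p+1}{2p}}$. To use the rule for learning, one must solve (P). At such small radii the objective is nearly as rough as the training error, whose minimization is NP-hard [16].

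We show that this obstacle disappears on typical data.

**Theorem (Informal).** *Suppose the features are smooth and strongly log-concave, the label probability is Lipschitz and crosses $1/2$ linearly at a hyperplane through the origin, and $n^a\le d\le n^{1-a}$. Let $p\in[1,\infty]$ and $\rho=O((d/n)^{\frac{p+1}{3p}})$. Then a polynomial-time algorithm, which uses no knowledge of the distribution, returns $\widehat w$ with*

$$L(\widehat w)\le\min_{|w|=1}L(w)+o_p\big((d/n)^{2/3}\big).$$

Two comments explain the tolerance.

(I) It is the growing-dimension form of the tolerance $o_p(n^{-2/3})$ that cube-root asymptotics allows an approximate optimizer [17]. Under our assumptions, all classifiers that meet it have the same excess risk to first order.

(II) Accurate estimation does not achieve it. The Bayes classifier fails to meet it, as does every estimator converging faster than $(d/n)^{1/3}$. The algorithm must optimize the sampling noise as well as exhaustive search does, including the leading constant.

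The algorithm convolves the loss with a Gaussian, finds an approximate local minimum, lowers the variance slightly, and repeats. By the heat equation, the gain from lowering the variance is determined by the average curvature at the current point. We bound this curvature from below at *every* approximate local minimum. Integrating gives the value that the algorithm reaches. The zero-temperature Parisi formula then shows that no classifier does better.

### 1.1. Related Literature

Exact methods for maximum score [10] and for Wasserstein chance constraints [6, 26] use mixed-integer programming and have no polynomial running-time guarantee. Mukherjee, Banerjee and Ritov [24] obtained the rate $(d/n)^{1/3}$, up to a logarithm, for the exact maximum score estimator. Smoothed and surrogate objectives [9, 14, 20] are easier to optimize, but they define different estimators.

Ho-Nguyen and Wright [13] relate (P) to ramp-loss minimization and exclude spurious local minima for certain population distributions. Diakonikolas et al. [7] show that stationary points of a smoothed 0-1 loss are close to the Bayes direction, an idea we use in Lemma 3. By (II), such results do not solve (P) to the tolerance above.

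Decreasing a smoothing parameter is the classical heuristic of graduated nonconvexity [2]. Our analysis owes most to Subag [25], who used the spectral edge of the Hessian to reach ground states of spherical spin glasses with full replica symmetry breaking. Message-passing algorithms have been analyzed for Gaussian perceptron-type problems with $n$ proportional to $d$ [8, 23]. Our count of local minima adapts Fyodorov's calculation [11]; see also [15, 22]. The Gaussian field in our lower bound was studied by the replica method in [12]. We know of no earlier polynomial-time guarantee for (P) at this precision in growing dimension, even for Gaussian features and $\rho=0$.

Section 2 states the algorithm and the theorem. Section 3 reduces (P) to a stationary random field, and Section 4 proves matching bounds for that field. Section 5 gives statistical consequences. Technical proofs follow the references.

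## 2. Duality and the Annealing Algorithm

Let $S$ have distribution function $x^p$ on $[0,1]$, with $S=1$ if $p=\infty$. Let $G$ be an independent standard normal variable. Define

$$\Psi_{u,\sigma}(z)=\Pr(uS+\sigma G\ge z),\qquad F_{u,\sigma}(w)=\frac1n\sum_{i=1}^n\Psi_{u,\sigma}(Y_i\,w\cdot X_i).$$

Strong duality, in the form [27, (D)] with multiplier $u^{-p}$, gives

$$L(w)=\inf_{u>0}\{\rho^pu^{-p}+F_{u,0}(w)\}\quad(p<\infty),\qquad L(w)=F_{\rho,0}(w)\quad(p=\infty).\tag{D}$$

In particular, $L(w)$ can be evaluated by sorting the margins.

Call a unit vector an *approximate local minimum* of $F$ if its Riemannian gradient has norm at most $1/n$ and its Riemannian Hessian is at least $-I/n$. A *descent* is any procedure that moves to such a point without increasing $F$.

**Algorithm 1.** Put $\delta_0=(d/n)^{1/3}$, $J=\lceil\log n\rceil$ and $\sigma_j=\delta_0\sqrt{j/J}$. For each $u\in\{i\delta_0/J:0\le i\le J^2\}$, do the following.

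1. Take any unit vector and its negative. Start at the one with the smaller value of $F_{u,\sigma_{J^2}}$.
2. For $j=J^2,\dots,1$, run a descent on $F_{u,\sigma_j}$ from the current point, and record the result.

Return the recorded point $\widehat w$ with the smallest value of $L$.

We count arithmetic operations and evaluations of the scalar function $\Psi$ and its derivatives. Along great circles, the first three derivatives of $F_{u,\sigma}$ are bounded by $D=C(1+\max_i|X_i|/\sigma)^3$. Away from approximate local minima, a gradient or negative-curvature step of length $1/(nD)$ therefore lowers $F_{u,\sigma}\in[0,1]$ by at least $1/(3n^3D^2)$. With this descent, the algorithm takes polynomial time whenever $\max_i|X_i|\le n$.

The samples are i.i.d. from a distribution $\mathbb P$, which may change with $n$. The order $p$ and the constants $C_0,a>0$ below are fixed.

**Assumption 1.** $X$ has density $f=e^{-\Phi}$, with $I/C_0\preceq\nabla^2\Phi\preceq C_0I$ and $|\mathbb EX|\le C_0$.

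**Assumption 2.** For an unknown unit vector $w_*$, write $X=(T,U)$, where $T=w_*\cdot X$ and $U\in w_*^\perp\cong\mathbb R^d$. The function $m(z,x)=\mathbb E[Y\mid T=z,U=x]$ is $C_0$-Lipschitz and satisfies, for some function $\kappa$,

$$\operatorname{sign}(z)\,m(z,x)\ge\min(|z|,1)/C_0,\qquad|m(z,x)-\kappa(x)z|\le C_0z^2.$$

**Assumption 3.** $n^a\le d\le n^{1-a}$ and $0\le\rho\le C_0(d/n)^{\frac{p+1}{3p}}$. The exponent is $1/3$ if $p=\infty$.

Assumption 2 covers logistic and probit models, and it lets the noise level depend on all the features. Assumption 3 covers the radius rule of [27].

**Theorem 1.** *Under Assumptions 1–3, for every choice of descent,*

$$L(\widehat w)-\min_{|w|=1}L(w)=o_p\big((d/n)^{2/3}\big).$$

*With the descent described above, Algorithm 1 runs in polynomial time with probability tending to one.*

Below, "w.h.p." means with probability tending to one. Constants $c,C$ depend on $(C_0,a,p)$ and on any parameters declared fixed.

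## 3. Local Form of the Robust Objective

Let $R(w)=\mathbb P(Yw\cdot X\le0)$. Let $g$ be the density of $T$ at zero, and let $\nu$ be the law of $U$ given $T=0$. Set

$$\bar\kappa=\mathbb E_\nu\kappa,\qquad\mu=g\bar\kappa,\qquad\delta=\Big(\frac d{ng\bar\kappa^2}\Big)^{1/3},\qquad\tau=\Big(\frac{(p+1)\rho^p}g\Big)^{\frac1{p+1}},$$

with $\tau=\rho$ if $p=\infty$. Then $g\tau$ is the regularizer of [27], and $\tau=O(\delta)$.

We analyze the run of the algorithm whose $u$ is closest to $\tau$. Put $t=u/\delta$. By passing to subsequences, we may assume that $t$ converges. We index the stages of this run by $s=\sigma^2/\delta^2$.

Let $\Sigma=\mathbb E_\nu UU^\top$, $V=\Sigma^{-1/2}U$ and $\zeta(x)=-\partial_z\Phi(0,x)$. For $\eta\in\mathbb R^d$, let $w(\eta)$ be the unit vector for which $w(\eta)\cdot X$ is a positive multiple of $T-\delta\,\eta\cdot V$. Define

$$K=\frac{\mathbb E_\nu[\kappa VV^\top]}{\bar\kappa},\qquad\bar\eta=-\frac{t\,\mathbb ES}{\bar\kappa}K^{-1}\mathbb E_\nu[\zeta V],\qquad Q(\eta)=\tfrac12(\eta-\bar\eta)^\top K(\eta-\bar\eta),$$

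and $\beta=\bar\eta^\top K\bar\eta$. The rescaled objective at stage $s$ is

$$\mathcal F_s(\eta)=\frac{F_{u,\delta\sqrt s}(w(\eta))-\mathbb P_n(YT\le0)-gu\,\mathbb ES}{\mu\delta^2}-\frac{t^2\mathbb ES^2+s-\beta}2 .$$

With this centering, its mean is $Q(\eta)+O(\delta)$. Assumptions 1–3 are in force in all remaining statements about the classification problem.

**Lemma 1.** *The following hold w.h.p.*

(I) *There is a constant $R_0$ such that every $w$ with $L(w)\le L(w_*)+\delta^2$ equals $w(\eta)$ for some $|\eta|\le R_0$.*

(II) *Uniformly on each fixed ball, $L(w(\eta))=L_0+\mu\delta^2(\mathcal F_0(\eta)+o_p(1))$, where*
$$L_0=\mathbb P_n(YT\le0)+g\tau+\tfrac\mu2(\tau^2\mathbb ES^2-\delta^2\beta).$$

(III) *For each fixed $C'$ and each sufficiently small fixed $\varepsilon$, we have $|\mathcal F_s(\eta)-\mathcal F_0(\eta)|\le\varepsilon^{1/9}$ whenever $s\le2\varepsilon$ and $|\eta|\le C'/\varepsilon$.*

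Near the decision boundary, the labels are almost fair coins and $T$ is almost uniform. We build a field for which both statements are exact.

Let $\tilde T$ be uniform on $[-\frac1{2g},\frac1{2g}]$, let $\tilde U\sim\nu$, and let $\tilde Y$ be a fair sign, all independent. Couple each sample maximally with such a triple, independently over $i$, and put $\tilde V=\Sigma^{-1/2}\tilde U$. Let $\ell(z)$ be the fractional part of $g\delta z$. This sawtooth drops by one at zero, as the 0-1 loss does. Put $\ell_s(z)=\mathbb E\,\ell(z-tS-\sqrt sG)$ and

$$W_s(\eta)=\frac1{n\mu\delta^2}\sum_{i=1}^n\Big[\ell_s\big(\tilde Y_i(\tilde T_i/\delta-\eta\cdot\tilde V_i)\big)-\ell(\tilde Y_i\tilde T_i/\delta)\Big].$$

The variable $\tilde T/\delta$ is uniform over a period of $\ell$. Hence $W_s$ is centered, and the joint law of its derivatives at $\eta$ does not depend on $\eta$.

**Lemma 2.** *Fix $0<\varepsilon<s_0$ and $R_1$. W.h.p. the following hold for all $s\in[\varepsilon,s_0]$ and $|\eta|,|\eta'|\le R_1$.*

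(I) *The value, gradient and Hessian of $\mathcal F_s-W_s-Q$ have norm at most $n^{-c}$.*

(II) *$\nabla W_s$, $\nabla^2W_s$, $\partial_sW_s$ and $\partial_s^2W_s$ have norm at most $C$.*

(III) *If $|\eta-\eta'|=O(\log^{-2}n)$, then $\nabla^2W_s$ and $\partial_sW_s$ differ by $o(1)$ between $\eta$ and $\eta'$.*

Matrix norms are operator norms unless marked otherwise. Both lemmas are proved in Appendix EC.2.

## 4. Matching Bounds on the Optimal Value

Let $k_s$ be the density of $tS+\sqrt sG$, and put $A(s)=\int(k_s')^2$. Young's inequality gives $A(s)\le s^{-3/2}/(4\sqrt\pi)$, with equality when $t=0$. Therefore

$$M(\lambda)=\int_0^\infty\mathsf h_\lambda\big(\sqrt{A(s)}\big)\,ds,\qquad\mathsf h_\lambda(y)=\begin{cases}y^2/(2\lambda),&y\le\lambda,\\ y-\lambda/2,&y\ge\lambda,\end{cases}$$

is finite for $\lambda>0$ and continuous in $t$. We show that both the algorithm and the global minimum attain the rescaled value $-M(1)$.

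### 4.1. The Value Reached by Annealing

We first locate the iterates.

**Lemma 3.** *There is $C_1$, depending only on $(C_0,a,p)$, with the following property. Fix $0<\varepsilon<1<s_0$. W.h.p., the point recorded at each stage $s\in[\varepsilon,s_0]$ is $w(\eta)$ with $|\eta|\le C_1(\sqrt s+1/s)$. At the first of these stages, $\mathcal F_s(\eta)\le C_1s_0^{-1/2}$.*

Write $x=2\partial_sW_s(\eta)$. We will show that the Hessian of $W_s+Q$ has a semicircular spectrum with center $1+x$ and radius $2\sqrt{A(s)}$, simultaneously for all $\eta$ in a ball. A local minimum must then have $x\ge2\sqrt A-1$. When $A<1$, a volume argument improves this to $x\ge A$. These bounds are the two branches of $\mathsf h_1$.

**Proposition 1.** *Fix $0<\varepsilon<s_0$, $R_1$ and $\gamma>0$. W.h.p., at every stage $s\in[\varepsilon,s_0]$, every approximate local minimum $w(\eta)$ with $|\eta|\le R_1$ satisfies*

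$$\partial_sW_s(\eta)\ge\mathsf h_1\big(\sqrt{A(s)}\big)-\gamma.$$

Lemma 3 and Proposition 1 are proved in Appendix EC.3.

### 4.2. A Lower Bound for All Classifiers

The Parisi formula gives one bound for each concave test function. The test function that matches Proposition 1 is $\min(A^{-1/2},1)$, so we need $A^{-1/2}$ to be concave. This is where the form of the Wasserstein kernel matters. The law of $S$ is log-concave for every $p\ge1$, and hence so is $k_s$.

**Lemma 4.** *For $s>0$,*
$$\int(k_s')^2\int(k_s''')^2\ge\frac{25}{16}\Big(\int(k_s'')^2\Big)^2.$$
*Consequently, $A^{-1/2}$ is increasing and concave.*

**Proposition 2.** *Fix $\varepsilon,\lambda,R_1>0$, and let $\eta_0$ be a bounded deterministic sequence. Then*

$$\min_{|\eta|\le R_1}\Big\{W_\varepsilon(\eta)+\frac\lambda2(\eta-\eta_0)^\top K(\eta-\eta_0)\Big\}\ge-M(\lambda)-o_p(1).$$

Both results are proved in Appendix EC.4.

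### 4.3. Proof of Theorem 1

Let $s>s'$ be consecutive stages in $[\varepsilon,s_0]$, with recorded points $\eta$ and $\eta'$. Here $s-s'\asymp1/J$. Monotonicity of the descent, Lemmas 2 and 3, and Proposition 1 give

$$\mathcal F_{s'}(\eta')\le\mathcal F_{s'}(\eta)\le\mathcal F_s(\eta)-(s-s')\Big(\mathsf h_1\big(\sqrt{A(s)}\big)-\gamma\Big)+O(J^{-2}).$$

Sum over these $O(J)$ stages. Apply Lemma 3 at the first stage and Lemma 1(III) at the last. W.h.p. the last point satisfies

$$\mathcal F_0(\eta)\le-\int_\varepsilon^{s_0}\mathsf h_1(\sqrt A)\,ds+\gamma s_0+C_1s_0^{-1/2}+\varepsilon^{1/9}+o(1).$$

The output is at least as good as this point. Use Lemma 1(II), let $\gamma\to0$, and then let $\varepsilon\to0$ and $s_0\to\infty$. This gives $L(\widehat w)\le L_0-\mu\delta^2(M(1)-o_p(1))$.

Conversely, Lemma 1, Lemma 2(I) and Proposition 2 with $\lambda=1$, $\eta_0=\bar\eta$ give

$$\min L\ge L_0-\mu\delta^2\big(M(1)+\varepsilon^{1/9}+o_p(1)\big)$$

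for every small $\varepsilon$. Hence

$$L(\widehat w)=\min L+o_p(\delta^2)=L_0-\mu\delta^2M(1)+o_p(\delta^2).\tag{1}$$

Finally, $\max_i|X_i|\le n$ w.h.p., which gives the running time. □

## 5. Applications

### 5.1. Classification Error

The next result justifies comments (I) and (II) in the introduction.

**Corollary 1.** *Let $w_n$ be any data-dependent sequence of unit vectors.*

(I) *If $L(w_n)\le\min L+o_p(\delta^2)$, as holds for $\widehat w$ and for every exact solution, then*
$$R(w_n)-R(w_*)=\frac{\mu\delta^2}2\Big(\int_0^\infty\min\{1,A(s)\}\,ds+\beta+o_p(1)\Big).$$

(II) *If $|w_n-w_*|=o_p(\delta)$, then $L(w_n)-\min L=\mu\delta^2(M(1)+\beta/2+o_p(1))$.*

*Proof.* (I) By Lemma 1 and (1), w.h.p. $w_n=w(\eta)$ with $|\eta|\le R_0$ and $\mathcal F_0(\eta)=-M(1)+o_p(1)$. Complete the square:

$$Q(\eta)+\tfrac{\lambda-1}2\eta^\top K\eta=\tfrac\lambda2(\eta-\bar\eta/\lambda)^\top K(\eta-\bar\eta/\lambda)+\tfrac12(1-1/\lambda)\beta.$$

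Proposition 2, Lemma 2(I) and Lemma 1(III), with $\varepsilon\to0$, now yield

$$\tfrac{\lambda-1}2\eta^\top K\eta\ge M(1)-M(\lambda)+\tfrac12(1-1/\lambda)\beta-o_p(1).$$

Let $\lambda\to1$ from both sides, and use $M'(1)=-\frac12\int\min(1,A)$. This determines $\eta^\top K\eta$, and (EC.4) converts it into the excess risk.

(II) The variable $\mathcal F_0(0)$ has mean $\beta/2+O(\delta)$ and variance $O(1/d)$. By (EC.4) and (EC.8), $\mathcal F_0(\eta)=\beta/2+o_p(1)$ whenever $\eta=o_p(1)$. Apply Lemma 1(II) and (1). □

### 5.2. Radius Selection

The principle used in [27] is that the robust value should bound the true error. We can now test it on a learned classifier that can be computed.

**Corollary 2.** *If $\tau=o(\delta)$, then*

$$L(\widehat w)-R(\widehat w)=(\mathbb P_n-\mathbb P)(YT\le0)+g\tau-6\Big(\frac g{16\pi\bar\kappa}\Big)^{1/3}\Big(\frac dn\Big)^{2/3}+o_p(\delta^2).$$

*Proof.* Here $t\to0$ and $\beta\to0$. At $t=0$, direct integration gives $M(1)=\frac92(16\pi)^{-1/3}$ and $\int\min(1,A)=3(16\pi)^{-1/3}$. Combine (1) with Corollary 1(I). □

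The rule $\rho\asymp n^{-\frac{p+1}{2p}}$ makes $g\tau\asymp n^{-1/2}$. If $d=o(n^{1/4})$, it therefore gives $\widehat w$ the same asymptotic coverage as the fixed classifier $w_*$. If $d/n^{1/4}\to\infty$, its coverage tends to zero.

## 6. Concluding Remarks

Under Assumptions 1–3, annealed local search solves the Wasserstein-robust 0-1 problem, and the maximum score problem, accurately enough to reproduce the first-order excess risk of an exact solution. The guarantee is asymptotic, and we have not optimized the degree of the polynomial. It does not cover a free intercept, dimension proportional to $n$, or general chance constraints.

## Appendix A: Gaussian Results Used in the Proofs

**(A1) Parisi bound.** Let $\xi(q)=\sum_{j\ge1}\gamma_j^2q^j$ satisfy $\xi'(1)<\infty$. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\xi(v\cdot v')/d$. For every positive, continuous, nonincreasing, concave $\phi$ on $[0,1]$,

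$$\limsup_{d\to\infty}\mathbb E\max H\le\frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big].$$

For polynomial $\xi$, this follows from Chen and Sen [5, Theorem 1], with $\phi(q)=L-\int_0^q\alpha$ in their notation. By rotation invariance, the linear term acts as their external field. In general, the terms of degree above $k$ add at most $(\sum_{j>k}j\gamma_j^2)^{1/2}$, by Sudakov–Fernique comparison with a linear process.

**(A2) Comparison [3].** If the increment variances of two centered Gaussian vectors in $\mathbb R^N$ differ by at most $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\log N}$.

**(A3) Dual Sudakov inequality [19, Section 3.3].** For any seminorm, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|\mathbf G\|)^2/\gamma^2)$ seminorm balls of radius $\gamma$. Here $\mathbf G$ is a standard Gaussian vector.

# Supplementary Materials

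## Appendix EC.1: Preliminary Estimates

### EC.1.1. Population estimates

Marginalization preserves both Hessian bounds in Assumption 1. The lower bound follows from Prékopa's theorem. The upper bound holds because integrals of log-convex functions are log-convex. Thus every marginal of $X$ of dimension at most three has a density $f_0$ with

$$ce^{-C|x|^2}\le f_0(x)\le Ce^{-c|x|^2}.\tag{EC.1}$$

Together with Assumption 2, this has the following consequences.

- We have $g\asymp1$, $\kappa\asymp1$, $\Sigma\asymp I$ and $K\asymp I$.
- Unit linear forms are uniformly subgaussian under $\mathbb P$ and under $\nu$.
- We have $R(w)-R(w_*)\ge c|w-w_*|^2$.
- The events $\{Yw\cdot X\le b\}$ and $\{Yw'\cdot X\le b'\}$ differ with probability at most $C(|w-w'|+|b-b'|)$.

The measure $\nu$ is strongly log-concave, so its Poincaré constant is bounded. Hence

$$\operatorname{Var}_\nu(V^\top BV)\le C\|B\|_{\rm HS}^2,\qquad\|K-I\|_{\rm HS}\le C.\tag{EC.2}$$

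The second bound follows from the first, because $\langle K-I,B\rangle=\operatorname{Cov}_\nu(\kappa/\bar\kappa,V^\top BV)$. In particular, $\det K=e^{o(d)}$.

Taylor's theorem gives $e^{z\zeta-C_0z^2/2}\le f(z,x)/f(0,x)\le e^{z\zeta}$. Integrating the left inequality at $z=\pm4$ shows that $\mathbb E_\nu e^{4|\zeta|}\le C$. Thus $\bar\eta$ is bounded, and weighting $\nu$ by $e^{2|\zeta|}$ keeps linear forms subgaussian. For $|z|\le1$, the joint density of $(T,U,Y)$ is

$$\pi(z,x,y)=\tfrac12f(0,x)\big[1+z\zeta(x)+yz\kappa(x)+O(z^2e^{2|\zeta(x)|})\big].\tag{EC.3}$$

For $\delta|\eta|\le1$, it follows that

$$\begin{aligned}\mathbb P(Yw(\eta)\cdot X\le b)-R(w_*)={}&gb+\tfrac\mu2(\delta^2\eta^\top K\eta+b^2)+g\delta b\,\mathbb E_\nu[\zeta V]\cdot\eta\\&+O(\delta^3|\eta|^3+|b|^3).\end{aligned}\tag{EC.4}$$

Indeed, normalizing $w(\eta)$ only multiplies $b$ by $1+O(\delta^2|\eta|^2)$. Without normalization, the left side is

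$$\int\Big[\int_0^{\delta\eta\cdot V+b}\pi(z,x,1)\,dz-\int_0^{\delta\eta\cdot V-b}\pi(z,x,-1)\,dz\Big]dx.$$

Insert (EC.3). The region $\delta|\eta\cdot V|>1/2$ is negligible by subgaussianity, and the claim is trivial for $|b|>1/2$. Averaging over $b=uS+\sigma G$ gives $\mathbb E\mathcal F_s=Q+O(\delta)$ on fixed balls, for bounded $s$.

We also need derivatives. Fix $\varepsilon,s_0,R_1$ as in Lemma 2. Put $\Lambda_s=\Psi_{t,\sqrt s}$ and

$$\psi(z,x,y)=\Lambda_s\big(y(z/\delta-\eta\cdot V)\big)-\mathbf 1\{yz\le0\}.$$

Let $D^j$, $j\le2$, denote differentiation in $\eta$ along a unit vector $v$. Then

$$|D^j\psi|\le C(1+|v\cdot V|)^2\Big[e^{-c(z/\delta-\eta\cdot V)^2}+\mathbf 1\{|z|\le\delta|\eta\cdot V|\}\Big].\tag{EC.5}$$

Normalizing $w(\eta)$ changes $D^j\psi$ by at most $\delta^2$ times a bound of the same form. This changes its mean by $O(\delta^3)$. The remainder in (EC.3) also contributes $O(\delta^3)$, and the region $|z|>c$ contributes $O(e^{-c/\delta})$. The affine part of (EC.3) produces exactly the polynomial in (EC.4). Therefore

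$$\mathbb E\,D^j\mathcal F_s=D^jQ+O(\delta),\qquad j\le2.\tag{EC.6}$$

### EC.1.2. Uniform deviations

Say that a function $\varphi$ of one coupled sample has *size* $v$ if $\mathbb E|\varphi|^k\le k!\,C^kv$ for all $k\ge2$.

**Lemma EC.1.** *Let $\varphi_\theta$ be indexed by a subset of a ball of radius $D\le n^C$ in dimension $O(d)$, and let $v\le C$. Assume the following.*

(i) *Each $\varphi_\theta$ has size $v$.*

(ii) *For $|\theta-\theta'|\le2$, the difference $\varphi_\theta-\varphi_{\theta'}$ has size $v|\theta-\theta'|$.*

(iii) *For some constant $C'$, on features of norm at most $n$, the oscillation of $\varphi_\theta$ over any parameter ball of radius $n^{-C'}$ is dominated by a $[0,C]$-valued function with mean at most $C/n$.*

*Then, with probability at least $1-e^{-cd}$,*

$$\sup_\theta|(\mathbb P_n-\mathbb P)\varphi_\theta|\le C\sqrt{\frac{vd\log(2+D)}n}+\frac{Cd\log^2n}n.$$

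*Without* (ii), *the same holds with $\log n$ in place of $\log(2+D)$.*

*Proof.* Chain through $2^{-j}$-nets for $0\le j\le C\log n$. The $j$th net has log-cardinality at most $Cd(j+\log(2+D))$. Bernstein's inequality and a union bound control level $j$ by

$$C\sqrt{v2^{-j}d(j+\log(2+D))/n}+Cd\log n/n.$$

Sum over $j$. For the remaining oscillation, apply Bernstein's inequality to the dominating functions in (iii). Features of norm above $n$ are negligible by subgaussianity. Without (ii), use only the finest net. □

Condition (iii) holds for our smooth families because their parameter derivatives are polynomially bounded. It holds for indicators because thin slabs have small probability.

Define $Z(w,b)=(\mathbb P_n-\mathbb P)[\mathbf 1\{Yw\cdot X\le b\}-\mathbf 1\{YT\le0\}]$. The VC inequality gives $\sup|Z|\le C\sqrt{d/n}$ w.h.p. For dyadic $r\in[\delta,4]$, apply Lemma EC.1 on $\{|w-w_*|+|b|\le r\}$ with $\theta=(w,b)/r$ and $v=r$. We obtain, w.h.p.,

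$$|Z(w,b)|\le C\delta^{3/2}(\delta+|w-w_*|+|b|)^{1/2}\quad\text{for all }w,b.\tag{EC.7}$$

Next consider pairs within $R_1\delta$ of $(w_*,0)$ and within $\gamma\delta$ of each other. Rescale the parameters by $\gamma\delta$ and take $v=\gamma\delta$. This gives

$$|Z(w,b)-Z(w',b')|\le C\delta^2\sqrt{\gamma\log(2+R_1/\gamma)}+o(\delta^2),\tag{EC.8}$$

with $C$ independent of the fixed numbers $R_1$ and $\gamma$.

Finally, $\sigma\Psi_{u,\sigma}'$ and $\sigma^2\Psi_{u,\sigma}''$ are bounded by $C$ and have $L^1$ norm at most $C\sigma$. By (EC.1), the lemma applies to $\sigma\Psi'_{u,\sigma}(Yw\cdot X)\,Ye\cdot X$, for unit $e$, with $\theta=(w/\sigma,e)$ and $v=\sigma$. Put $r(w)=\min_\pm|w\pm w_*|$ and use dyadic values of $r$. W.h.p., at all stages and for all $w$,

$$|\nabla(F_{u,\sigma}-\mathbb EF_{u,\sigma})(w)|\le C\sqrt{\frac{d\log(2+r(w)/\sigma)}{n\sigma}}.\tag{EC.9}$$

## Appendix EC.2: Proofs for Section 3

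*Proof of Lemma 1.* Suppose $p<\infty$, and put $\Delta(u')=\rho^pu'^{-p}+gu'\,\mathbb ES-g\tau$. This function vanishes at $\tau$ and satisfies

$$\Delta(u')\ge c\min\{(u'-\tau)^2/\tau,\ |u'-\tau|\}.$$

When $\tau=0$, the right side is read as $cu'$. Consider any pair $(w,u')$ such that, for a fixed $C'$,

$$\rho^pu'^{-p}+F_{u',0}(w)\le\mathbb P_n(YT\le0)+g\tau+C'\delta^2.\tag{EC.10}$$

The VC inequality gives $\mathbb EF_{u',0}(w)-R(w_*)=o(1)$. By (EC.1), this forces $w\to w_*$ and $u'\to0$. Now (EC.4), (EC.7) and Young's inequality yield

$$\Delta(u')+c|w-w_*|^2\le C(u'^2+\delta^2).$$

Since $\Delta(u')\ge cu'$ for $u'\ge2\tau$, we get $u'=O(\delta)$. It follows that $|w-w_*|=O(\delta)$ and $|u'-\tau|=O(\delta^{3/2})$.

By (EC.4) and (EC.7), the choice $u'=\tau$ satisfies (EC.10) for all $w(\eta)$ with $\eta$ in a fixed ball, for a suitable $C'$. (If $\tau=0$, let $u'\downarrow0$.) Applying this at $w_*$ proves (I).

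It also shows that, on fixed balls, the infimum in (D) can be restricted to $|u'-u|=o(\delta)$. On that range, $F_{u',0}(w)-gu'\,\mathbb ES$ varies by $o_p(\delta^2)$, by (EC.4) and (EC.8). Hence

$$L(w)=g\tau+F_{u,0}(w)-gu\,\mathbb ES+o_p(\delta^2),$$

which is (II). For $p=\infty$, the same argument applies with $u'=\tau$ throughout.

For (III), the means of $\mathcal F_s$ and $\mathcal F_0$ differ by $O(\delta)$. Their centered parts differ by

$$\mathbb E_{S,G}\big[Z(w,uS+\delta\sqrt sG)-Z(w,uS)\big]/(\mu\delta^2).$$

Use (EC.8) on $\{|G|\le\varepsilon^{-1/4}\}$ and (EC.7) on the complement. The total is $O(\varepsilon^{1/8}\sqrt{\log(1/\varepsilon)})+o(1)$. □

*Proof of Lemma 2.* (I) The means are handled by (EC.6). We claim that the difference between a true summand and its coupled summand has size $\delta^2$, as do its derivatives $D^j$, $j\le2$. There are three contributions.

1. Normalizing $w(\eta)$ contributes a term of size $\delta^4$, by the remark after (EC.5).
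2. For $|z|\le3/(4g\delta)$, we have $\ell_s(z)=\Lambda_s(z)+g\delta(z-t\,\mathbb ES)+O(e^{-c/\delta})$, and likewise for derivatives. So replacing the coupled summand by $\psi(\tilde T,\tilde U,\tilde Y)$ costs $O(\delta)(1+|\eta\cdot\tilde V|+|v\cdot\tilde V|)^2$, outside an event of probability $O(e^{-c/\delta})$. This has size $\delta^2$.
3. Let $\tilde\pi$ be the density of the coupled triple. Under the maximal coupling, the difference between the two values of $D^j\psi$ has $k$th absolute moment at most $2^k\int|D^j\psi|^k|\pi-\tilde\pi|$. For small $|z|$, (EC.3) gives $|\pi-\tilde\pi|\le C|z|e^{2|\zeta|}f(0,x)$. By (EC.5), the moment is at most $k!\,C^k\delta^2$.

Apply Lemma EC.1 without (ii) and divide by $\mu\delta^2$. The result is $C\sqrt{\delta\log n}+C\delta\log^2n\le n^{-c}$.

(II) Each derivative in question has summands of size $\delta$. Their increments in $\theta=(\eta,s,v)$ have size $\delta|\theta-\theta'|$. Lemma EC.1 gives the bound $C\sqrt{\delta d/n}/\delta^2+o(1)=O(1)$.

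(III) The differences have size $\delta\log^{-2}n$. Apply the lemma without (ii). □

## Appendix EC.3: Proofs for Section 4.1

*Proof of Lemma 3.* Write $w_*=w\cos\alpha+e\sin\alpha$, where $e\perp w$ is a unit vector and $\alpha\in[0,\pi]$. Then

$$e\cdot\nabla\mathbb EF_{u,\sigma}(w)=-\sum_{y=\pm1}y\,\mathbb E\,q_y\big(y(uS+\sigma G)\big),\qquad q_y(z)=\int_{w\cdot x=z}(e\cdot x)\frac{1+ym}2f.$$

The bounds on $f$ preceding (EC.3) hold for every hyperplane through the origin, and $m$ is Lipschitz. Hence $|q_y(z)-q_y(0)|\le C|z|$. On $w^\perp$ we have $w_*\cdot x=(e\cdot x)\sin\alpha$. Assumption 2 and (EC.1) therefore give

$$q_1(0)-q_{-1}(0)=\int_{w^\perp}|e\cdot x|\,|m|\,f\ge c\sin\alpha.$$

Combining this with (EC.9), every approximate local minimum satisfies

$$r(w)\le C(\sigma+\delta)+C\sqrt{d\log(2+r(w)/\sigma)/(n\sigma)}.$$

Thus $r(w)=o(1)$ at all stages, and $r(w)\le C\delta(\sqrt s+1/s)$.

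Uniformly over $w$ and the stages, $F_{u,\sigma}(w)=R(w)+o_p(1)$. The starting value is at most $1/2+o_p(1)$, whereas $R(-w_*)\ge1/2+c$. So the first descent ends near $w_*$ rather than $-w_*$. By induction, so does every later descent. This proves the bound on $|\eta|$.

At the first stage in $[\varepsilon,s_0]$, we have $s=s_0+o(1)$. On the ball of radius $C\sqrt s$, (EC.6) and (EC.9) give $|\nabla(\mathcal F_s-Q)|\le Cs^{-1/4}+o(1)$, with $C$ independent of $s_0$. Hence $|\eta-\bar\eta|\le Cs^{-1/4}$ and $\mathcal F_s(\eta)\le\mathcal F_s(\bar\eta)+Cs^{-1/2}$. Finally, $\mathcal F_s(\bar\eta)$ has mean $O(\delta)$ and variance $O(1/d)$. □

For the rest of this appendix we drop the tildes. Put

$$\omega_i=(n\mu\delta^2)^{-1}\ell_s''\big(Y_i(T_i/\delta-\eta\cdot V_i)\big).$$

Since $\partial_s\ell_s=\ell_s''/2$,

$$x(\eta):=2\partial_sW_s(\eta)=\sum_i\omega_i,\qquad\nabla^2W_s=xI+B,\qquad B=\sum_i\omega_i(V_iV_i^\top-I).$$

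For fixed $\eta$, periodicity makes $\omega_i$ independent of $V_i$. Moreover,

$$\mathbb E\omega_i=0,\qquad|\omega_i|\le C\delta/d,\qquad n\,\mathbb E\omega_i^2=(A(s)+o(1))/d.\tag{EC.11}$$

**Lemma EC.2.** *Uniformly over $|\eta|\le R_1$ and $s\in[\varepsilon,s_0]$, the Lévy distance between the spectral distribution of $B$ and the semicircle law of variance $A(s)$ is $o_p(1)$.*

*Proof.* W.h.p. $|V_i|^2\le Cd$ for all $i$. Replace $V_i$ by zero when this fails. By (EC.2), we still have $\mathbb E|V_i^\top EV_i-\operatorname{tr}E|^2\le Cd\|E\|^2$ for every deterministic matrix $E$.

Fix $\eta$, $s$ and a nonreal $z$. Let $\mathfrak m=d^{-1}\operatorname{tr}(B-z)^{-1}$, and let $\mathcal R_i$ be the resolvent with the $i$th summand removed. That summand has nuclear norm at most $Cd|\omega_i|\le C\delta$. By the resolvent identity, restoring it changes the trace by

$$-\omega_i(V_i^\top\mathcal R_i^2V_i-\operatorname{tr}\mathcal R_i^2)+O(d^2\omega_i^2).$$

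The martingale differences of $\mathfrak m$ are therefore bounded by $C\delta/d$. Their conditional variances sum to at most $C(d^{-1}+\delta^2)/d$. Freedman's inequality gives, for $\gamma\le1$,

$$\Pr(|\mathfrak m-\mathbb E\mathfrak m|>\gamma)\le4\exp\big(-c\gamma^2d/(d^{-1}+\delta)\big).$$

Since $d^{-1}+\delta\le n^{-c}$, this survives a union bound over an $n^{-C}$-net in $(\eta,s)$. Polynomial Lipschitz bounds extend it off the net.

It remains to identify $\mathbb E\mathfrak m$. At a fixed point, $x\to0$ in probability, so we may replace $B$ by $\sum_i\omega_iV_iV_i^\top$. For this matrix, put $q_i=V_i^\top\mathcal R_iV_i$. The Sherman–Morrison formula gives

$$1+z\mathfrak m=\frac1d\sum_i\frac{\omega_iq_i}{1+\omega_iq_i}.$$

Here $|\omega_iq_i|\le C\delta$, the variables $\omega_i$ and $q_i$ are independent, and $q_i/d-\mathbb E\mathfrak m\to0$ in $L^2$. Expanding and using (EC.11), we obtain $1+z\,\mathbb E\mathfrak m=-A(\mathbb E\mathfrak m)^2+o(1)$. This equation characterizes the Stieltjes transform of the semicircle law. □

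*Proof of Proposition 1.* Work on the events of Lemmas 2 and EC.2, applied on a slightly larger ball. Write $A=A(s)$. At an approximate local minimum $\eta_1$, Lemma 2(I) gives

$$|\nabla(W_s+Q)(\eta_1)|\le n^{-c},\qquad H:=\nabla^2(W_s+Q)(\eta_1)\succeq-o(1)I.$$

By (EC.2) and Lemma EC.2, the spectrum of $H$ is asymptotically semicircular, with center $1+x(\eta_1)$ and radius $2\sqrt A$. Therefore $x(\eta_1)\ge2\sqrt A-1-o(1)$. This proves the claim when $A\ge1$.

Now let $A<1$, and suppose $x(\eta_1)\le A-2\gamma$. Fix a small $\alpha\in(0,\gamma)$. Choose $y\in2\sqrt A-1+\alpha\mathbb Z_{\ge0}$ with $|x(\eta_1)-y|\le\alpha$. There are $O(1)$ possible values of $y$, and each is at most $A-\gamma$.

*Determinant.* For $z\ge2\sqrt A$, let $\mathcal U(z)$ be the mean of $\log(z+\cdot)$ under the semicircle law. It is concave, and $\mathcal U(b+A/b)=\log b+A/(2b^2)$ for $b\ge\sqrt A$. Its tangent at $b=1$ gives $\mathcal U(z)\le z-1-A/2$. The eigenvalues of $H+2\alpha I$ lie in $[\alpha,C]$, so

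$$d^{-1}\log\det(H+2\alpha I)\le y-A/2+3\alpha+o(1).$$

*Volume forced by $\eta_1$.* Put $r=\log^{-2}n$, and let $v_r$ be the volume of a ball of radius $r$ in $\mathbb R^d$. Define

$$\mathcal E_y=\{\eta:\ |\nabla(W_s+Q)(\eta)|\le(1+\alpha)r,\ \ |x(\eta)-y|\le2\alpha\}.$$

If $|(H+2\alpha I)v|\le r$, then $|v|\le r/\alpha$ and $|Hv|\le r$. Lemma 2(III) then shows that $\eta_1+v\in\mathcal E_y$. Hence

$$\operatorname{vol}\mathcal E_y\ge v_r\exp\{-d(y-A/2+4\alpha)\}.\tag{EC.12}$$

*Expected volume.* The law of $(\nabla W_s(\eta),x(\eta))$ does not depend on $\eta$, and $\nabla Q=K(\eta-\bar\eta)$. Fubini's theorem gives

$$\mathbb E\operatorname{vol}\mathcal E_y=\frac{(1+\alpha)^dv_r}{\det K}\Pr(|x(0)-y|\le2\alpha)\le v_r\exp\Big\{-d\Big(\frac{y^2}{2A}-C\alpha\Big)\Big\}.$$

The last step is Bernstein's inequality with (EC.11), and $C$ does not depend on $\alpha$. By Markov's inequality, (EC.12) has probability at most

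$$\exp\Big\{-d\Big(\frac{(y-A)^2}{2A}-C\alpha\Big)\Big\}.$$

For small $\alpha$ this is at most $e^{-cd}$. A union bound over $y$ and the $O(J)$ stages completes the proof. □

## Appendix EC.4: Proofs for Section 4.2

*Proof of Lemma 4.* Write $k=k_s$ and $b=(\log k)'$, so that $b'\le0$. For real $\gamma$, put $h=k(b'+b^2/4+\gamma)$. We claim that

$$\int(k''')^2-5\gamma\int(k'')^2+4\gamma^2\int(k')^2=\int(h')^2-\frac32\int b'h^2.\tag{EC.13}$$

Write $[F]=\int Fk^2$. The density $k$ has Gaussian tails, and $b$ and its derivatives grow at most linearly. Integration by parts thus gives $[F']=-2[bF]$ for polynomials $F$ in $b$ and its derivatives. In particular,

$$[b']=-2[b^2],\qquad[b^2b']=-\tfrac23[b^4],\qquad[b^4b']=-\tfrac25[b^6],$$

$$[b^3b'']=-3[b^2b'^2]+\tfrac45[b^6],\qquad[bb'b'']=-\tfrac12[b'^3]-[b^2b'^2].$$

Using these relations, both sides of (EC.13) reduce to

$$[b''^2]-3[b'^3]-3[b^2b'^2]+\tfrac15[b^6]-5\gamma\big([b'^2]-\tfrac13[b^4]\big)+4\gamma^2[b^2].$$

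The right side of (EC.13) is nonnegative for every $\gamma$. The discriminant of the left side gives the stated inequality.

By the heat equation, $A'=-\int(k'')^2$ and $A''=\int(k''')^2$. Hence $AA''\ge\frac{25}{16}A'^2\ge\frac32A'^2$, and the last bound is equivalent to $(A^{-1/2})''\le0$. □

Projections of $V$ need not be nearly Gaussian. The next lemma shows that they become so after splitting the ball into subexponentially many cells. Its Gaussian smoothing step follows an idea used for tensor norms in [1, 18].

**Lemma EC.3.** *Fix $R_1,\gamma>0$. The ball of radius $R_1$ can be partitioned into $e^{o(d)}$ cells such that, for $\eta,\eta'$ in the same cell, the law of $(\eta-\eta')\cdot V$ under $\nu$ is within $\gamma$ of $N(0,|\eta-\eta'|^2)$ in $\mathcal W_1$.*

*Proof.* Let $\mathcal C_j$ be the $j$th cumulant tensor of $V$. Define tensor-valued polynomials $P_j$ by

$$e^{\theta\cdot x}/\mathbb Ee^{\theta\cdot V}=\sum_{j\ge0}\langle P_j(x),\theta^{\otimes j}\rangle/j!.$$

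For $j\ge1$ they have mean zero. For a symmetric tensor $E$, they satisfy $\partial_i\langle E,P_j\rangle=j\langle E(e_i,\cdot),P_{j-1}\rangle$. Iterating the Poincaré inequality gives $\mathbb E\langle E,P_j(V)\rangle^2\le C_j\|E\|_{\rm HS}^2$. The generating function also gives $\mathcal C_{j+1}(v,\cdot)=\mathbb E[(v\cdot V)P_j(V)]$. By Cauchy–Schwarz,

$$\|\mathcal C_{j+1}(v,\cdot)\|_{\rm HS}\le C_j|v|.\tag{EC.14}$$

For $j\ge2$, define the seminorm $\|v\|_j=\sup_{|v_1|,\dots,|v_j|\le1}\mathcal C_{j+1}(v,v_1,\dots,v_j)$. Put $\mathbf a(x_1,\dots,x_j)=\mathcal C_{j+1}(\cdot,x_1,\dots,x_j)$. Let $\Pi_{\mathbf v}=\bigotimes_iN(v_i,\varsigma^2I)$, where $\varsigma^2=d^{-1/j}$.

By multilinearity, $\mathbb E_{\Pi_{\mathbf v}}\mathbf a=\mathbf a(\mathbf v)$. Expanding the square and using (EC.14) gives

$$\mathbb E_{\Pi_{\mathbf v}}|\mathbf a|^2\le C_j(1+\varsigma^{2j}d)\le C_j.$$

The relative entropy of $\Pi_{\mathbf v}$ with respect to $\Pi_0$ is at most $j/(2\varsigma^2)$. For $\lambda>0$, the entropy variational inequality therefore gives, simultaneously for all $\mathbf v$,

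$$\lambda\,\mathbf G\cdot\mathbf a(\mathbf v)\le C_j\lambda^2+\frac j{2\varsigma^2}+\log\mathbb E_{\Pi_0}e^{\lambda\mathbf G\cdot\mathbf a-\lambda^2|\mathbf a|^2/2}.$$

The last term has nonpositive expectation, by Jensen's inequality. Taking $\lambda=1/\varsigma$ yields $\mathbb E\|\mathbf G\|_j\le C_jd^{1/(2j)}$.

By (A3), $e^{O(\sqrt d)}$ cells suffice to make any fixed finite set of these seminorms as small as we wish on differences within a cell. We can also make $|(\eta-\eta')\cdot\mathbb EV|$ small. Then $(\eta-\eta')\cdot V$ has second moment $|\eta-\eta'|^2$, small mean, and small cumulants from order three up to any fixed order. The method of moments and compactness finish the proof. □

*Proof of Proposition 2.* Let $\mathcal D(\eta)$ denote the quadratic term. We bound $\max(-W_\varepsilon-\mathcal D)$ from above. By Lemma 2(II), restricting to a $\gamma$-net $\mathcal N$ costs $O(\gamma)$. We may take $\log|\mathcal N|\le Cd\log(1/\gamma)$.

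*Step 1: Gaussian replacement.* We use Lindeberg's method as in [4]. For a large fixed $b$, replace the maximum by

$$(bd)^{-1}\log\sum_{\eta\in\mathcal N}e^{bd(-W_\varepsilon(\eta)-\mathcal D(\eta))}.$$

The error is $O(\log(1/\gamma)/b)$. Compose this with a test function having three bounded derivatives. Replace the $n$ summands $z_i(\cdot)$ of $-W_\varepsilon$, one at a time, by Gaussian vectors with the same covariance.

The third derivative in direction $z$ is at most

$$C(bd)^2\langle|z|^3e^{bd|z|}\rangle\langle e^{bd|z|}\rangle,$$

where the brackets are Gibbs averages that omit the current summand. The original summands satisfy $|z_i|\le C\delta/d$ and $\mathbb E|z_i|^3\le C\delta^4/d^3$. The Gaussian ones have variance $O(1/(nd))$. The total error is therefore $O(b^2(\delta+\sqrt{d/n}))=o(1)$. So it suffices to treat the Gaussian process with the covariance of $W_\varepsilon$.

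*Step 2: Its increments.* This process has variance $O(1/d)$ at each point. Integrating over a period gives

$$d\,\mathbb E\big(W_\varepsilon(\eta)-W_\varepsilon(\eta')\big)^2=\mathbb E_\nu\Gamma\big((\eta-\eta')\cdot V\big)+O(\delta),$$

where $\Gamma(h)=\int(\Lambda_\varepsilon(z-h)-\Lambda_\varepsilon(z))^2dz$ is $2$-Lipschitz. Put $N(s)=\int k_s^2=\int_s^\infty A$. Plancherel's identity gives

$$\mathbb E\,\Gamma(\sqrt{2r}\,G)=2\int_0^rN(\varepsilon+s)\,ds.\tag{EC.15}$$

*Step 3: Reduction to spheres.* By (EC.2), the eigenvectors of $K$ with eigenvalues outside $[1-\gamma,1+\gamma]$ span a space $\mathcal S$ of dimension $O(\gamma^{-2})$. Refine the partition of Lemma EC.3 so that, on each cell, the $\mathcal S$-component of $\eta$ is within $\gamma$ of a fixed vector. Let $\eta_c$ have that vector as its $\mathcal S$-component and agree with $\eta_0$ on $\mathcal S^\perp$.

Refine again so that $|\eta-\eta_c|$ is within $\gamma$ of one of finitely many radii $\sqrt y>0$. There are still $e^{o(d)}$ cells, and on each of them $\mathcal D\ge\lambda y/2-C\gamma$.

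Project a cell radially onto its sphere. By Lemma EC.3 and (EC.15), its increment variances are within $C\gamma/d$ of those of the spherical process with

$$\xi(q)=\int_{y(1-q)}^yN(\varepsilon+s)\,ds.$$

By Plancherel's identity, $N$ is a mixture of decaying exponentials. Hence $\xi$ has nonnegative Taylor coefficients, and $\xi'(1)<\infty$. By (A2), the expected maximum of the Gaussian process on the cell exceeds that of the spherical process by at most $C\sqrt{\gamma\log(1/\gamma)}$.

*Step 4: The Parisi bound.* Put $\chi=\min(A^{-1/2},1/\lambda)$. By Lemma 4, $\chi$ is concave and nondecreasing. We may therefore use $\phi(q)=\chi(\varepsilon+y(1-q))/y$ in (A1). After subtracting $\lambda y/2$, the bound becomes

$$\frac12\Big[N(\varepsilon+y)\chi(\varepsilon+y)+\int_\varepsilon^{\varepsilon+y}\Big(A\chi+\frac1\chi-\lambda\Big)ds\Big].$$

Since $\chi$ is nondecreasing, $N(\varepsilon+y)\chi(\varepsilon+y)\le\int_{\varepsilon+y}^\infty A\chi$. Since also $1/\chi\ge\lambda$, the display is at most

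$$\frac12\int_0^\infty\Big(A\chi+\frac1\chi-\lambda\Big)ds=M(\lambda).$$

By Gaussian concentration, the maximum on a cell exceeds its mean by $\gamma$ with probability at most $e^{-c\gamma^2d}$. Take a union bound over the $e^{o(d)}$ cells. Letting $b\to\infty$ and then $\gamma\to0$ completes the proof. □
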